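# TIDE: Offline Policy Learning from Observations under Unknown Dependence between Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy learning from observations (PLfO) uses two datasets: $m$ transitions with actions but no rewards, and $n$ transitions with rewards but no actions. The formulation leaves open how the two datasets are related. We ask what this freedom costs when each dataset is i.i.d. but their joint law is arbitrary. Let $d$ be the log-cardinality of the reward class, and suppose that the labels cover the behavior policy. We show that, up to logarithms, the reward class contributes

$$\frac dn+\sqrt{\frac{d\,\min\{d,I\}}{mn}}$$

to the squared minimax regret, where $I$ bounds the mutual information between the datasets. Under arbitrary dependence, the product $mn$ must therefore be of order $d^2$. The upper bound is attained by Tempered Imputation for DEpendent data (TIDE), a model-free algorithm that does not know $I$ and has a robust policy improvement guarantee. TIDE can succeed with far fewer than $d$ action-labeled transitions, which the adversarial reward training of MAHALO cannot do in general.

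## 1 Introduction

Actions are often the expensive part of a dataset. Outcomes can be recorded and scored at scale, while transitions with the learner's own actions must be collected on the learner's own hardware. Offline PLfO (Li et al., 2023) models this situation with a dynamics dataset $\mathcal D_A=\{(s,a,s')\}$ of size $m$ and a reward dataset $\mathcal D_R=\{(s,r,s')\}$ of size $n$.

A distinctive feature of the formulation is that the relation between the datasets is unspecified. They may coincide, overlap, be independent, or share randomness in some unrecorded way. MAHALO, the algorithm of Li et al., accommodates all of these cases because its analysis controls each dataset separately, uniformly over the reward class $\mathcal G$. As a result, $d=\log|\mathcal G|$ is charged to both datasets, including the one that contains no rewards.

For independent datasets this charge can be avoided when the labels cover the behavior. A reward model fitted on $\mathcal D_R$ is then a fixed function from the viewpoint of $\mathcal D_A$, so the two terms to compare are $d/n$ under independence and $d/n+d/m$ under uniform convergence. When labels are plentiful and actions are scarce, the gap is large. We ask:

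*What is the statistical price of not knowing how the two datasets are related?*

The answer is the geometric mean $d/\sqrt{mn}$ of the two terms $d/n$ and $d/m$. Table 1 shows the resulting sample sizes.

**Table 1.** Sample sizes needed for small constant regret, up to logarithms, with bounded coverage coefficients and small critic and policy classes. The first three rows are necessary and sufficient.

| Setting | Requirement |
|---|---|
| Independent datasets | $n\gtrsim d$ |
| Mutual information at most $I$ | $n\gtrsim d$ and $mn\gtrsim d\min\{d,I\}$ |
| Arbitrary dependence | $n\gtrsim d$ and $mn\gtrsim d^2$ |
| MAHALO, even for independent datasets | also needs $m\gtrsim d$ |

We make two contributions. First, we introduce TIDE and prove that it attains the rate in the abstract under every joint law, with general function approximation and single-policy coverage by the dynamics data (Theorem 4.3). Second, we prove a matching lower bound (Theorem 5.1). In the hard instance, a faint correlation between the noise in the two datasets cancels the signal that links actions to rewards. The obstruction appears even with two actions, a uniform behavior policy, noiseless labels, and the same transition distribution in both datasets. Appendix A discusses related work.

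## 2 Preliminaries

**Markov decision process.** We consider an MDP with transition kernel $P$, discount $\gamma\in[0,1)$, initial distribution $p_0$ and reward $R:\mathcal S\times\mathcal S\to[0,1]$. Let $V_{\max}=1/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$ and normalized occupancy $\rho^\pi$. We write $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$ and

$$(\mathcal T^\pi f)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}\big[R(s,s')+\gamma f(s',\pi)\big].$$

The symbol $\mu$ denotes both the behavior policy and its occupancy, and $\bar\mu$ is the induced law of $(s,s')$.

**Function classes.** The learner has finite classes of policies $\Pi$, critics $\mathcal F\subseteq[0,V_{\max}]^{\mathcal S\times\mathcal A}$ and rewards $\mathcal G\subseteq[0,1]^{\mathcal S\times\mathcal S}$.

**Coverage.** For a distribution $\rho$, let $\|\cdot\|_\rho$ be the $L^2(\rho)$ norm. As in Xie et al. (2021), we measure the coverage of a comparator $\pi$ by

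$$\mathcal C(\pi)=\max_{f\in\mathcal F}\frac{\|f-\mathcal T^\pi f\|_{\rho^\pi}^2}{\|f-\mathcal T^\pi f\|_\mu^2},\qquad 0/0:=0.$$

Logarithms are natural, and $c$ denotes a positive universal constant whose value may change between appearances.

## 3 Offline PLfO with Unknown Dependence

### 3.1 Problem Formulation

The dataset $\mathcal D_A$ consists of $m$ i.i.d. tuples with $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$. The dataset $\mathcal D_R$ consists of $n$ i.i.d. tuples with $(s,s')\sim\nu$ and $r=R(s,s')$. The joint law of $(\mathcal D_A,\mathcal D_R)$ is any coupling of these two marginals. It is unknown and may depend on the MDP. We measure its strength by the mutual information $\mathsf I(\mathcal D_A;\mathcal D_R)\in[0,\infty]$.

### 3.2 Relation to Existing Formulations

**Separately collected data.** Independent datasets have mutual information zero.

**Masked data.** Offline RL, offline RL with unlabeled data (Yu et al., 2022), and learning with a few action-labeled transitions (Zheng et al., 2023) start from one sample and hide some fields. We call the datasets *masked* if they are obtained from two fixed, possibly overlapping, subsets of one i.i.d. sample of transitions.

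**Offline PLfO.** Each concentration step of Li et al. (2023) involves a single dataset, so their theorem holds for every coupling. Its statistical error is of order $((k+d)/m)^{1/3}+(d/n)^{1/3}$, where $k=\log(|\mathcal F||\Pi|)$.

## 4 TIDE

### 4.1 Solution Concept

Dependence can place the dynamics transitions exactly where a fitted reward is wrong. It cannot do so if the distribution of the fitted reward barely depends on the labels, because each marginal is fixed. We therefore sample the reward from a Gibbs distribution with inverse temperature $\lambda$. The sample has population error of order $d/\lambda$, and it carries about $\lambda d/n$ nats about the labels. Spread over $m$ transitions, this information adds an error of order $\lambda d/(mn)$. The choice $\lambda=\sqrt{mn}$ balances the two terms.

To benefit from weaker dependence, we then try rewards fitted on larger and larger subsamples. We keep them for as long as their predictions on $\mathcal D_A$ remain compatible.

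### 4.2 Model-Free Realization of TIDE

We use two assumptions. The first asks for completeness under the true reward only.

**Assumption 4.1 (Realizability and completeness).** We have $\mu\in\Pi$ and $R\in\mathcal G$. For all $\pi\in\Pi$ and $f\in\mathcal F$, we have $Q^\pi\in\mathcal F$ and $\mathcal T^\pi f\in\mathcal F$.

**Assumption 4.2 (Labels cover the behavior).** For a known $C_R\ge1$ and all $g\in\mathcal G$, we have $\|g-R\|_{\bar\mu}^2\le C_R\|g-R\|_\nu^2$.

Assumption 4.2 holds whenever $\bar\mu\le C_R\nu$. The bound of Li et al. allows it to fail, at the price of an off-support term. Proposition 5.4 shows that without it, $m\gtrsim d$ is needed even for independent datasets.

Fix $\delta\in(0,1/e]$ and set

$$t=\log\frac{1+\lfloor\log_2n\rfloor}{\delta},\qquad d=\log|\mathcal G|+t,\qquad k=\log(|\mathcal F||\Pi|)+t.$$

Let $\|\cdot\|_m$ be the empirical $L^2$ norm on $\mathcal D_A$, and let $\widehat{\mathrm{err}}(g)$ be the mean of $(g(s,s')-r)^2$ over $\mathcal D_R$. With $y=g(s,s')+\gamma f(s',\pi)$, define

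$$\mathcal L_m(\pi,f)=\frac1m\sum_{i=1}^m\big[f(s_i,\pi)-f(s_i,a_i)\big],\qquad
\mathcal E_g(\pi,f)=\|f-y\|_m^2-\min_{h\in\mathcal F}\|h-y\|_m^2 .$$

These are the relative pessimism objective of Cheng et al. (2022) and the Bellman error estimate of Antos et al. (2008).

> **Algorithm 1: TIDE.** Input: $\mathcal D_A$, $\mathcal D_R$, $C_R$, $\delta$ and $\beta\ge0$.
>
> 1. Set $\lambda=\min\{n,\sqrt{C_Rmn}\}$. Sample $g_0\in\mathcal G$ with probability proportional to $\exp(-\lambda\,\widehat{\mathrm{err}}(g_0))$.
> 2. Set $u_0=10C_Rd/\lambda+4t/m$ and $\mathcal V=\{g\in\mathcal G:\|g-g_0\|_m^2\le u_0\}$.
> 3. Shuffle $\mathcal D_R$ uniformly. For each power of two $j\in[\lambda,n]$, in increasing order:
>    - Let $g_j$ be the first element of $\mathcal G$, in a fixed order, that fits the first $j$ labels exactly.
>    - Set $u_j=4C_Rd/j+4t/m$ and $B_j=\{g\in\mathcal G:\|g-g_j\|_m^2\le u_j\}$.
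>    - If $\mathcal V\cap B_j=\emptyset$, leave the loop. Otherwise replace $\mathcal V$ by $\mathcal V\cap B_j$.
> 4. Pick any $\tilde g\in\mathcal V$ and return
> $$\hat\pi\in\arg\max_{\pi\in\Pi}\ \min_{f\in\mathcal F}\ \Big\{\mathcal L_m(\pi,f)+\beta\sqrt{\mathcal E_{\tilde g}(\pi,f)}\Big\}.$$

Because of the square root in step 4, $\beta$ can be chosen without knowing the accuracy of $\tilde g$.

#### 4.2.1 Theoretical Properties

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let the datasets have any joint law with $\mathsf I(\mathcal D_A;\mathcal D_R)\le I\in[0,\infty]$. Define*

$$\varepsilon^2=\frac{V_{\max}^2k}{m}+\frac{C_Rd}{n}+\sqrt{\frac{C_R\,d\,\min\{d,\,I/\delta\}}{mn}}.$$

*Let $C_A\ge1$ and $\beta=3\sqrt{C_A}$. With probability at least $1-8\delta$, every $\pi\in\Pi$ with $\mathcal C(\pi)\le C_A$ satisfies*

$$J(\pi)-J(\hat\pi)\le \frac{c\sqrt{C_A}\,\varepsilon}{1-\gamma}.$$

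The first term of $\varepsilon^2$ is the cost of offline RL with a known reward. The second is the cost of learning the reward. The third is the price of dependence, and it stops growing once the datasets share about $d$ nats. It exceeds the second term only when $n>C_Rm$, that is, when actions are the scarce resource.

**Proposition 4.4 (Robust policy improvement).** *Under the same assumptions, for any fixed $\beta\ge0$, with probability at least $1-8\delta$,*

$$J(\mu)-J(\hat\pi)\le \frac{c(1+\beta)\varepsilon}{1-\gamma}.$$

#### 4.2.2 Adaptation to the Relation between Datasets

Algorithm 1 does not take $I$ as input, so one run attains the bound for the actual joint law. Masked datasets can have infinite mutual information, but TIDE pays nothing for it.

**Proposition 4.5.** *For masked datasets, Theorem 4.3 and Proposition 4.4 hold with $I$ replaced by $0$.*

## 5 Lower Bounds

All instances in this section have $\gamma=0$. The learner may be randomized, may output any policy, and knows $\mu$ and the function classes.

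**Theorem 5.1.** *Fix $m,n\ge1$, integers $k,d\ge4$, $C_A\ge1$, $C_R\ge2$ and $I\in[0,\infty]$. There are classes with $\log(|\mathcal F||\Pi|)\le k$ and $\log|\mathcal G|\le d$ such that the following holds. For every learner, there is an instance that satisfies Assumptions 4.1 and 4.2, has $\mathsf I(\mathcal D_A;\mathcal D_R)\le I$, and has an optimal policy $\pi^\star\in\Pi$ with $\mathcal C(\pi^\star)\le C_A$, on which*

$$J(\pi^\star)-J(\hat\pi)\ge c\min\left\{1,\ \sqrt{C_A\left(\frac km+\frac{C_Rd}n+\frac1{\log(m+n)}\sqrt{\frac{C_Rd\min\{d,I\}}{mn}}\right)}\right\}$$

*with probability at least $1/7$.*

For constant confidence and horizon, Theorems 4.3 and 5.1 match in all seven parameters, up to logarithms. The dependence term is present even without any distribution shift between the datasets.

**Corollary 5.2.** *Suppose $mn\le cd^2/\log^2(m+n)$. There is a family of two-action problems with uniform $\mu$, $\nu=\bar\mu$, $|\mathcal F|=2$ and $|\mathcal G|=2^d$ such that every learner has regret at least $1/8$ with probability at least $1/7$ on some member, under some coupling.*

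By Theorem 4.3, a constant number of transitions and $O(d)$ labels would give small constant regret on this family if the datasets were independent or masked.

The next result shows that the $d/m$ term for MAHALO comes from the algorithm itself.

**Proposition 5.3.** *For all $m,n$, there is a two-action problem with uniform $\mu$, $\nu=\bar\mu$, independent datasets and $\log|\mathcal G|=O(m\log(m+n))$ on which MAHALO, with any hyperparameters, has regret at least $1/2$ with probability at least $1/4$. For $n=m^3$, $m\ge2$ and constant $\delta$, TIDE has regret $O(\sqrt{\log m/m})$ on this problem under every coupling.*

Finally, the saving over $d/m$ requires the labels to cover more than the comparator.

**Proposition 5.4.** *For all $m,n$, there is a family of two-action problems with uniform $\mu$, independent datasets, $|\mathcal F|=2$ and $\log|\mathcal G|=O(m\log(m+n))$ with the following properties. Assumption 4.1 holds, and $\nu$ is the transition law of the optimal policy. Yet every learner has regret at least $1/16$ with probability at least $1/7$ on some member.*

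**Scope.** Our results are statistical and concern finite classes. We do not claim that Algorithm 1 is computationally efficient, or that its dependence on the horizon is optimal.

## A Related Work

**Offline RL.** Step 4 of TIDE builds on Xie et al. (2021) and Cheng et al. (2022), with a square-root penalty in the spirit of Belloni et al. (2011). For fully labeled data, square-root rates and lower bounds like our $k/m$ term are known; see Nguyen-Tang and Arora (2024). We reprove that term only to keep Theorem 5.1 self-contained.

**Offline RL with missing rewards or actions.** Yu et al. (2022) assign zero reward to unlabeled data. Hu et al. (2023) construct pessimistic rewards for linear MDPs, and Zheng et al. (2023) impute actions. Li et al. (2023) is the closest work. To our knowledge, the joint law of the two datasets has not previously been treated as a parameter of the minimax problem.

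**Stability and information.** Comparing an empirical Gibbs distribution with its population version is due to Catoni (2007); see also Lever et al. (2013). Information-based changes of measure are standard in adaptive data analysis (Dwork et al., 2015a; Russo and Zou, 2016; Xu and Raginsky, 2017), as is the use of subsampling to limit information (Blanc, 2023). Those works control the dependence between an output and its own training sample. Here the output is evaluated on a second sample that may depend on the first in any way. Step 3 is a form of the method of Lepski (1991). Dagan et al. (2019) study weak dependence within a single sample.

**Replicability.** A replicable learner is insensitive to the coupling, since its output is essentially determined by its random seed. Finite classes are replicably learnable with about $d^2$ samples (Bun et al., 2023). For realizable learning, Larsen et al. (2026) prove a lower bound of about $d^{3/2}$, and Zhang (2026) obtains the exponent two. This agrees with our rate at constant $m$. These lower bounds do not imply ours, because our learner need not be replicable, and they do not involve $m$ or $I$.

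**Gaussian lower bounds.** Gaussian mixtures with a random mean appear in Schmidt et al. (2018). Correlation with sampling noise is the basis of tracing attacks (Dwork et al., 2015b). Our construction uses such a correlation to cancel the covariance that the unknown mean induces between the datasets.

## B Theoretical Analysis

### B.1 Concentration Analysis

Write $\mathrm{err}(g)=\|g-R\|_\nu^2$. Let $Z\in[0,1]$ have mean $z$. The inequalities $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $e^y\le1+y+y^2$ for $y\le1$ give

$$\mathbb E e^{-\eta(Z-z)}\le e^{\eta^2z/2}\quad(\eta\ge0),\qquad \mathbb Ee^{\eta(Z-z)}\le e^{\eta^2z}\quad(0\le\eta\le1).\tag{1}$$

By the second bound and Assumption 4.2, every fixed $g\in\mathcal G$ satisfies

$$\mathbb E\exp\big(m\|g-R\|_m^2\big)\le\exp\big(2mC_R\,\mathrm{err}(g)\big).\tag{2}$$

**Lemma B.1.** *Under every coupling, $\Pr(\|g_0-R\|_m^2>u_0)\le3e^{-t}$.*

*Proof.* Let $\hat q\propto e^{-\lambda\widehat{\mathrm{err}}}$ and $q\propto e^{-\lambda\,\mathrm{err}}$ be distributions on $\mathcal G$. Both normalizing constants are at least one, because $R\in\mathcal G$. Let $\mathcal G_0=\{g:\mathrm{err}(g)\le2d/\lambda\}$.

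*Step 1: localization.* Since $\lambda\le n$, (1) gives $\mathbb Ee^{-\lambda\widehat{\mathrm{err}}(g)}\le e^{-\lambda\,\mathrm{err}(g)/2}$. Hence

$$\Pr(g_0\notin\mathcal G_0)\le|\mathcal G|e^{-d}=e^{-t}.$$

*Step 2: the normalizer.* Put $W(g)=\exp(\lambda(\mathrm{err}(g)-\widehat{\mathrm{err}}(g)))$, so that $\hat q=qW/\mathbb E_qW$. The entropy of $q$ equals $\lambda\mathbb E_q\mathrm{err}$ plus the logarithm of its normalizing constant. Therefore $\lambda\mathbb E_q\mathrm{err}\le\log|\mathcal G|\le d$.

Apply Jensen's inequality, and then (1) to the averaged loss $\mathbb E_{g\sim q}(g-R)^2\in[0,1]$ with $\eta=\lambda/n$:

$$\mathbb E\frac1{\mathbb E_qW}\le\mathbb E\exp\big(\lambda\mathbb E_q[\widehat{\mathrm{err}}-\mathrm{err}]\big)\le\exp\Big(\frac{\lambda^2}n\mathbb E_q\mathrm{err}\Big)\le e^{\lambda d/n}.$$

By Markov's inequality, the event $\Omega=\{1/\mathbb E_qW\le e^{\lambda d/n+t}\}$ has probability at least $1-e^{-t}$.

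*Step 3: decoupling.* Fix $g\in\mathcal G_0$. By (1),

$$\mathbb EW(g)^2\le e^{2\lambda^2\mathrm{err}(g)/n}\le e^{4\lambda d/n}.$$

The Cauchy–Schwarz inequality holds under every coupling. Together with (2), it gives

$$\mathbb E\big[W(g)e^{m\|g-R\|_m^2/2}\big]\le\exp\Big(\frac{2\lambda d}n+\frac{2mC_Rd}\lambda\Big).$$

Consequently,

$$\begin{aligned}\Pr\big(\Omega,\ g_0\in\mathcal G_0,\ \|g_0-R\|_m^2>u_0\big)
&\le e^{\lambda d/n+t}\sum_{g\in\mathcal G_0}q(g)\,\mathbb E\big[W(g)e^{m(\|g-R\|_m^2-u_0)/2}\big]\\
&\le\exp\Big(\frac{3\lambda d}n+\frac{2mC_Rd}\lambda+t-\frac{mu_0}2\Big).\end{aligned}$$

Since $\lambda^2\le C_Rmn$, we have $3\lambda d/n\le3mC_Rd/\lambda$. The right-hand side is thus at most $e^{-t}$. ∎

**Lemma B.2.** *If $\mathsf I(\mathcal D_A;\mathcal D_R)\le I$, then for each $j$ in step 3,*

$$\Pr\big(\|g_j-R\|_m^2>u_j\big)\le2e^{-t}+\frac{j^2I}{C_Rdmn}.$$

*For masked datasets, the last term can be omitted.*

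*Proof.* Let $Z_1,\dots,Z_n$ be the shuffled labeled tuples. They are i.i.d., and their joint law with $\mathcal D_A$ is invariant under permuting them. Hence

$$\mathsf I(\mathcal D_A;Z_i\mid Z_{<i})=\mathsf I(\mathcal D_A,Z_{<i};Z_i)=\mathsf I(\mathcal D_A,Z_{<i};Z_n),$$

which is nondecreasing in $i$. These $n$ terms sum to at most $I$, so $\mathsf I(\mathcal D_A;Z_{\le j})\le jI/n$.

A fixed $g$ fits $j$ labels with probability at most $(1-\mathrm{err}(g))^j$. Therefore $\Pr(\mathrm{err}(g_j)>d/j)\le e^{-t}$.

Let $E=\{\mathrm{err}(g_j)\le d/j,\ \|g_j-R\|_m^2>u_j\}$ and $b=mu_j/2=2mC_Rd/j+2t$. If $\mathcal D_A$ and $Z_{\le j}$ were independent, (2) would bound the probability of $E$ by $e^{2mC_Rd/j-mu_j}\le e^{-b}$. The Donsker–Varadhan inequality, applied to the function $(b/2)\mathbf 1_E$, then gives

$$\frac b2\Pr(E)\le\frac{jI}n+\log(1+e^{-b/2})\le\frac{jI}n+e^{-t}.$$

The first claim follows because $b/2\ge\max\{mC_Rd/j,1\}$.

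For masked datasets, condition on the shuffle and on $Z_{\le j}$. The function $g_j$ has zero error on the dynamics transitions that appear among $Z_{\le j}$. The remaining transitions are still i.i.d. So (2) applies directly, and $\Pr(E)\le e^{-b}\le e^{-t}$. ∎

### B.2 Auxiliary Lemmas

**Lemma B.3 (Imputation error).** *With probability at least $1-7\delta$,*

$$\|\tilde g-R\|_m^2\le80\max\left\{\frac{C_Rd}n,\ \sqrt{\frac{C_Rd\min\{d,I/\delta\}}{mn}}\right\}+\frac{16t}m .$$

*For masked datasets, this holds with $I=0$.*

*Proof.* Let $j^\star=\min\{n,\sqrt{\delta C_Rdmn/I}\}$, with $j^\star=n$ if $I=0$ or the data are masked. There are at most $1+\lfloor\log_2n\rfloor$ scales, and the squares of the powers of two up to $j^\star$ sum to at most $\frac43(j^\star)^2$. By Lemmas B.1 and B.2, outside an event of probability $3\delta+2\delta+\frac43\delta$, the reward $R$ lies in the initial set $\mathcal V$ and in every $B_j$ with $j\le j^\star$. The loop then passes all of these scales.

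If $j^\star<2\lambda$, we use that $\tilde g$ and $R$ both lie in the initial ball, so $\|\tilde g-R\|_m^2\le4u_0$. Otherwise some scale $j$ lies in $(j^\star/2,j^\star]$, and $\|\tilde g-R\|_m^2\le4u_j$. In both cases,

$$\|\tilde g-R\|_m^2\le\frac{80C_Rd}{\max\{\lambda,j^\star\}}+\frac{16t}m.$$

Substituting the definitions of $\lambda$ and $j^\star$ gives the claim. ∎

The event in the next lemma does not involve the imputed reward. This allows $\tilde g$ to depend on $\mathcal D_A$ arbitrarily. Let $\mathcal L_\mu=\mathbb E\mathcal L_m$ and $\zeta=V_{\max}\sqrt{k/m}$.

**Lemma B.4.** *With probability at least $1-\delta$, the following hold for all $\pi\in\Pi$, all $f\in\mathcal F$ and all functions $g$, with $\Delta=\|g-R\|_m$:*

1. $\|f-\mathcal T^\pi f\|_\mu\le\sqrt{2\mathcal E_g(\pi,f)}+c(\zeta+\Delta)$;
2. $\sqrt{\mathcal E_g(\pi,Q^\pi)}\le c(\zeta+\Delta)$;
3. $|\mathcal L_m(\pi,f)-\mathcal L_\mu(\pi,f)|\le c\zeta$.

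*Proof.* Item 3 is Hoeffding's inequality with a union bound. For the others, fix $\pi$ and $f,h\in\mathcal F$. Put $f^\circ=\mathcal T^\pi f\in\mathcal F$, $w=\|h-f^\circ\|_\mu$ and $y_g=g(s,s')+\gamma f(s',\pi)$. Define

$$X_g(h)=\|h-y_g\|_m^2-\|f^\circ-y_g\|_m^2.$$

For $g=R$, the summands have mean $w^2$, absolute value at most $V_{\max}^2$ and variance at most $4V_{\max}^2w^2$. Bernstein's inequality and a union bound over $(\pi,f,h)$ give

$$X_R(h)\ge\tfrac34w^2-c\zeta^2,\qquad\|h-f^\circ\|_m^2\le2w^2+c\zeta^2.$$

For every $g$, deterministically,

$$|X_g(h)-X_R(h)|\le2\|h-f^\circ\|_m\Delta\le\tfrac18\|h-f^\circ\|_m^2+8\Delta^2.$$

Hence $X_g(h)\ge w^2/2-c(\zeta^2+\Delta^2)$.

Now $\mathcal E_g(\pi,f)=X_g(f)-\min_hX_g(h)$. The minimum is at most $X_g(f^\circ)=0$, which gives item 1. If $f=Q^\pi$, then $f=f^\circ$ and $X_g(f)=0$, which gives item 2. ∎

### B.3 Main Results

*Proof of Theorem 4.3 and Propositions 4.4 and 4.5.* We work on the events of Lemmas B.3 and B.4, where $\zeta+\|\tilde g-R\|_m\le c\varepsilon$. For masked datasets, this holds with $I=0$. Let $\Phi(\pi)$ be the inner minimum in step 4, and let $A(\pi)=(1-\gamma)(J(\pi)-J(\mu))$.

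The flow equations for $\rho^\pi$ and $\mu$ give

$$\begin{aligned}\mathbb E_{\rho^\pi}[f-\mathcal T^\pi f]&=(1-\gamma)\big(f(p_0,\pi)-J(\pi)\big),\\
\mathbb E_\mu[f-\mathcal T^\pi f]&=(1-\gamma)\big(f(p_0,\pi)-J(\mu)\big)-\mathcal L_\mu(\pi,f).\end{aligned}$$

Subtracting, we obtain

$$\mathcal L_\mu(\pi,f)=A(\pi)+\mathbb E_{\rho^\pi}[f-\mathcal T^\pi f]-\mathbb E_\mu[f-\mathcal T^\pi f].\tag{3}$$

Taking $f=Q^{\hat\pi}$ in (3) and using items 2 and 3 of Lemma B.4,

$$\Phi(\hat\pi)\le A(\hat\pi)+c(1+\beta)\varepsilon.\tag{4}$$

If $\mathcal C(\pi)\le C_A$, then (3) and items 1 and 3 give, for every $f\in\mathcal F$,

$$\mathcal L_m(\pi,f)\ge A(\pi)-2\sqrt{C_A}\,\|f-\mathcal T^\pi f\|_\mu-c\zeta\ge A(\pi)-3\sqrt{C_A\,\mathcal E_{\tilde g}(\pi,f)}-c\sqrt{C_A}\,\varepsilon.$$

With $\beta=3\sqrt{C_A}$, this yields $\Phi(\pi)\ge A(\pi)-c\sqrt{C_A}\,\varepsilon$. Since $\Phi(\pi)\le\Phi(\hat\pi)$, inequality (4) proves the theorem.

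Finally, $\mathcal L_\mu(\mu,f)=0$ for every $f$. Thus $\Phi(\mu)\ge-c\zeta$ for every $\beta\ge0$, and (4) gives Proposition 4.4. ∎

## C Proofs of the Lower Bounds

With $\gamma=0$, only the first transition matters, and $Q^\pi=\mathcal T^\pi f$ is the expected reward of each action. Rewards will depend only on the next state.

### C.1 Reduction to Hiding One Bit

We repeatedly use the following fact. Let $\sigma\in\{\pm1\}$ be uniform, and suppose the two laws of the data given $\sigma$ are within total variation distance $1/2$. Let $\phi$ be the probability that $\hat\pi$ assigns to actions other than a designated action $a_\sigma$, where $a_+\ne a_-$. Then $\mathbb E\phi\ge1/4$. Since $\phi\in[0,1]$,

$$\Pr(\phi\ge1/8)\ge1/7.\tag{5}$$

A bound of this form under a prior on instances implies the same bound for some instance.

To obtain the dependence on $C_A$, we use a gadget. Take a set $\mathcal X$, laws $P_+$ and $P_-$ on it, and two further states $\top$ and $\bot$, to which all reward functions assign $1$ and $0$. Fix $p\in(0,1/2]$ and let $b=\frac12\min\{1,\sqrt{C_Ap}\}$. The start state has five actions, with $a\in\{\pm1\}$:

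| Action | Next state | Probability under $\mu$ |
|---|---|---|
| $\mathrm{probe}_a$ | drawn from $P_a$ with probability $1/2$, otherwise $\bot$ | $p$ each |
| $\mathrm{bet}_a$ | drawn from $P_a$ with probability $b$, otherwise $\top$ | $0$ |
| $\mathrm{idle}$ | $\bot$ | $1-2p$ |

Thus $\bar\mu=p\,\frac{P_++P_-}2+(1-p)\delta_\bot$. Let $\Pi=\{\mu,\mathrm{bet}_+,\mathrm{bet}_-\}$. For $v\in[0,1]^2$, define

$$f_v(\mathrm{probe}_a)=v_a/2,\qquad f_v(\mathrm{bet}_a)=1-b+bv_a,\qquad f_v(\mathrm{idle})=0.$$

**Lemma C.1.** *Let $v^\star_a=\mathbb E_{P_a}R$, and suppose $v^\star_\sigma-v^\star_{-\sigma}=\Gamma>0$. Let $\mathcal F$ be any set of functions $f_v$ that contains $f_{v^\star}$, and let $R\in\mathcal G$. Then Assumption 4.1 holds and $\mathcal C(\mathrm{bet}_\sigma)\le C_A$. Every other action is worse than $\mathrm{bet}_\sigma$ by at least $b\Gamma$.*

*Proof.* We have $Q^\pi=\mathcal T^\pi f=f_{v^\star}$. The residual $f_v-f_{v^\star}$ equals $b(v_\sigma-v_\sigma^\star)$ at $\mathrm{bet}_\sigma$ and $(v_\sigma-v^\star_\sigma)/2$ at $\mathrm{probe}_\sigma$. Hence $\mathcal C(\mathrm{bet}_\sigma)\le4b^2/p\le C_A$.

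The other bet loses $b\Gamma$. Each remaining action loses at least $1-b+bv^\star_\sigma-v_\sigma^\star/2\ge1/2\ge b\Gamma$. ∎

By (5), hiding $\sigma$ forces regret at least $b\Gamma/8$ with probability at least $1/7$.

### C.2 The Dependence Term

Let $\mathcal X=\mathbb R^d$ and $\mathcal G=\{x\mapsto\mathbf 1[\langle u,x\rangle>0]:u\in\{\pm1\}^d\}$. An instance is indexed by $\sigma\in\{\pm1\}$ and $\theta\in\mathbb R^d$. Its reward $R$ corresponds to $u=\operatorname{sign}\theta$.

Put $\mathrm{fold}(y)=y\operatorname{sign}\langle u,y\rangle$. Let $P_a$ be the law of $a\sigma\,\mathrm{fold}(Y)$ with $Y\sim N(\theta,\mathrm{Id})$. Then $v^\star_\sigma=1$ and $v^\star_{-\sigma}=0$, so two critics suffice and $\Gamma=1$.

Suppose that each dynamics transition lands in $\mathcal X$ with probability $p_A$, through an observed uniform sign $a$ and a draw from $P_a$. Suppose that each labeled transition is drawn from $(P_++P_-)/2$ with probability $p_R$. All other transitions go to $\bot$.

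**Lemma C.2.** *Let $\Lambda=8\log(8(m+n))$. Assume $d\ge\Lambda$ and*

$$mn\,p_Ap_R\le\frac{d\min\{d,I\}}{36\Lambda^2}.$$

*Then every instance has a coupling with mutual information at most $I$ such that the following holds. When $\theta\sim N(0,(\Lambda/d)\mathrm{Id})$, the laws of the data given $\sigma=1$ and $\sigma=-1$ are within total variation distance $1/2$.*

*Proof.* Let $\tau^2=\Lambda/d\le1$.

*The coupling.* First draw, independently for the two datasets, their *skeletons*. The skeleton of $\mathcal D_A$ records all actions and which transitions land in $\mathcal X$. Let $M$ transitions land there, with signs $a_i$. The skeleton of $\mathcal D_R$ records which transitions land in $\mathcal X$, together with an independent uniform sign for each. Let $N$ transitions land there, with signs $y_l$. The law of the skeletons does not depend on $(\sigma,\theta)$.

Put $\kappa=\tau^2\sqrt{MN}$. Draw jointly Gaussian vectors $\xi_1,\dots,\xi_M$ and $\xi'_1,\dots,\xi'_N$ in $\mathbb R^d$, with each family i.i.d. standard. If $\kappa>1/2$, make the two families independent. Otherwise set

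$$\mathbb E\big[\xi_i(\xi'_l)^{\top}\big]=-\tau^2\,\mathrm{Id}\qquad\text{for all }i,l.$$

This is a valid covariance, because the cross-covariance block has operator norm $\kappa<1$.

Let $U_i=\theta+\xi_i$ and $U'_l=\theta+\xi'_l$. The dynamics next states are $a_i\sigma\,\mathrm{fold}(U_i)$. The labeled next states are $y_l\,\mathrm{fold}(U'_l)$, and their rewards are $\mathbf 1[y_l=1]$. For each fixed $(\sigma,\theta)$, both datasets have the required i.i.d. marginals.

*Mutual information.* The hypothesis gives

$$\mathbb E\kappa^2=\tau^4mn\,p_Ap_R\le\frac{\min\{1,I/d\}}{36}.$$

Given the skeletons and $\kappa\le1/2$, the two noise families have $d$ canonical correlations equal to $\kappa$, and all others are zero. The skeletons are independent, and the conditional law of each family depends only on its own skeleton. By the chain rule and data processing, for every fixed instance,

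$$\mathsf I(\mathcal D_A;\mathcal D_R)\le\mathbb E\Big[-\tfrac d2\log(1-\kappa^2);\ \kappa\le\tfrac12\Big]\le d\,\mathbb E\kappa^2\le I.$$

Markov's inequality also gives $\Pr(\kappa>1/2)\le1/9$.

*Folding is rare.* Now draw $\theta$ from the prior, and let $\xi$ be any one of the noise vectors. Then $\langle u,\theta+\xi\rangle=\|\theta\|_1+\langle u,\xi\rangle$. Each coordinate of $\theta$ has mean absolute value at least $3\tau/4$. Using $e^{-y}\le1-y+y^2/2$, we get for $h>0$

$$\mathbb Ee^{-h\langle u,\theta+\xi\rangle}\le\exp\Big(d\big[-\tfrac34h\tau+\tfrac12h^2\tau^2+\tfrac12h^2\big]\Big).$$

Taking $h=3\tau/8$ and using $\tau\le1$,

$$\Pr(\langle u,\theta+\xi\rangle\le0)\le e^{-d\tau^2/8}=\frac1{8(m+n)}.$$

So with probability at least $7/8$, folding changes none of the vectors $U_i$ and $U'_l$.

*Cancellation.* Fix skeletons with $\kappa\le1/2$. Under the prior, $(U,U')$ is a centered Gaussian vector, and

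$$\mathbb E\big[U_i(U'_l)^{\top}\big]=\tau^2\,\mathrm{Id}-\tau^2\,\mathrm{Id}=0.$$

Hence $U$ and $U'$ are independent. Since $U$ is symmetric, the law of $(\sigma U,U')$ does not depend on $\sigma$. The unfolded data are a function of this pair and the skeletons.

Each of the two data laws is therefore within $1/8+1/9<1/4$ of a common law. ∎

*Proof of Corollary 5.2.* Let action $a\in\{\pm1\}$ lead directly to $P_a$. Apply Lemma C.2 with $p_A=p_R=1$ and $I=\infty$. For a small enough constant $c$, the hypothesis gives $mn\le d^2/(36\Lambda^2)$, and hence $d\ge\Lambda$. The wrong action loses $1$, so (5) gives the claim. ∎

### C.3 Proof of Theorem 5.1

It suffices to prove the bound for each of the three terms separately.

**Dependence term.** We may assume $I>0$. If $d<\Lambda$, this term is at most a constant times $\sqrt{C_R/(mn)}\le1/m+C_R/n$, so the other two terms dominate it. Otherwise, use the gadget with the instances of Section C.2 and

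$$p=\min\left\{\frac12,\ \frac1{6\Lambda}\sqrt{\frac{C_Rd\min\{d,I\}}{mn}}\right\},\qquad p_A=p,\qquad p_R=\frac p{C_R}.$$

Then $\bar\mu\le C_R\nu$, and Lemma C.2 applies. Lemma C.1 and (5) give regret at least $b/8$, which is the required bound.

**Label term.** Take independent datasets. Let $d'=\lfloor d/2\rfloor$ and $\mathcal X=\{\pm1\}\times\mathbb F_3^{d'}\times\mathbb F_3$. Let $P_a$ be uniform on the points with first coordinate $a$. For $u\in\mathbb F_3^{d'}$, define

$$R_{\sigma,u}(a,z,w)=\begin{cases}\mathbf 1[w\ne\langle u,z\rangle]&\text{if }a=\sigma,\\ \mathbf 1[w=\langle u,z\rangle]&\text{if }a=-\sigma.\end{cases}$$

These functions form $\mathcal G$, and $\log|\mathcal G|\le d$. We have $v_\sigma^\star=2/3$ and $v^\star_{-\sigma}=1/3$, so two critics suffice and $\Gamma=1/3$. The law of $\mathcal D_A$ is the same in all instances.

Set $p=\min\{1/2,C_Rd'/(16n)\}$. With probability $2p/C_R$, the law $\nu$ draws $a$, $z$ and a label $r\in\{0,1\}$ independently and uniformly. It then draws $w$ uniformly subject to $R(a,z,w)=r$. With the remaining probability it returns $\bot$. Conditionally on $\mathcal X$, the density ratio of $\bar\mu$ to $\nu$ is at most $4/3$. Hence Assumption 4.2 holds.

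Let $N$ be the number of labels in $\mathcal X$. Then $\mathbb EN\le d'/8$, so $N\le d'/2$ with probability at least $3/4$. In that case, the vectors $z_l$ are linearly dependent with probability at most $3^{-d'/2}/2\le1/6$.

Draw $u$ uniformly. When the $z_l$ are linearly independent, the values $\langle u,z_l\rangle$ are i.i.d. uniform. The $w_l$ are then i.i.d. uniform given everything else that is observed, whatever $\sigma$ is. The total variation distance is thus at most $1/4+1/6<1/2$. Lemma C.1 and (5) give regret at least $b/24$.

**Critic term.** Take $K=\lfloor k/2\rfloor$ equally likely start states, each with its own gadget and its own uniform bit $\sigma_i$. Let $\mathcal X=\{0,1\}$, $R(x)=x$ and $\mathcal G=\{R\}$. At state $i$, let $P_{\sigma_i}=\delta_1$ and $P_{-\sigma_i}=\delta_0$. The labels are drawn independently from a fixed law.

The class $\mathcal F$ contains the $2^K$ possible value functions. The class $\Pi$ contains $\mu$ and the $2^K$ deterministic betting policies. Thus $\log(|\mathcal F||\Pi|)\le k$. The calculation in Lemma C.1 applies state by state, so $\mathcal C(\pi^\star)\le C_A$.

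With $p=\min\{1/2,K/(4m)\}$, state $i$ is probed in the data with probability at most $1/2$. So the probability of missing the correct bet, averaged over start states, has expectation at least $1/4$. As in (5), the regret is at least $b/8$ with probability at least $1/7$. ∎

### C.4 Proofs of Propositions 5.3 and 5.4

*Proof of Proposition 5.3.* Let action $a\in\{\pm1\}$ lead to the uniform law on $\{a\}\times\{1,\dots,2mn\}$. The true reward is $\mathbf 1[a=1]$. The class $\mathcal G$ contains all binary functions that differ from $\mathbf 1[a=1]$ or from $\mathbf 1[a=-1]$ at no more than $m$ points.

Let $\Pi$ consist of $\mu$ and the two deterministic policies. Let $\mathcal F=\{f_+,f_-\}$ with $f_\pm(a)=\mathbf 1[a=\pm1]$. The argument for MAHALO is unchanged if $\mathcal F=[0,1]^2$, which satisfies the stronger completeness assumption of Li et al.

For each $\pi$, MAHALO chooses $(f^\pi,g^\pi)$ to minimize $\mathcal L_m(\pi,f)+\alpha\,\widehat{\mathrm{err}}(g)+\beta\,\mathcal E_g(\pi,f)$, with $\alpha,\beta\ge0$. It returns a maximizer of $\mathcal L_m(\pi,f^\pi)$.

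Let $\hat p$ be the fraction of action $-1$ in $\mathcal D_A$. The datasets share a next state with probability at most $1/4$, and $\hat p\ge1/2$ with probability at least $1/2$. So with probability at least $1/4$, they share no next state and $\hat p\ge1/2$.

On this event, flip $R$ at all next states in $\mathcal D_A$. The resulting $g\in\mathcal G$, paired with $f_-$, makes both penalties vanish. The penalties are nonnegative, so the optimal policy receives a score of at most $-\hat p$. The policy $\mu$ receives at least $-(\hat p-1/2)$. MAHALO therefore does not return the optimal policy, and its regret is at least $1/2$.

For TIDE, apply Theorem 4.3 with $C_A=2$, $C_R=1$, $I=\infty$, $n=m^3$ and $d=O(m\log m)$. ∎

*Proof of Proposition 5.4.* Choose a prime $q$ between $4(n+m^2)$ and $8(n+m^2)$. For a polynomial $h$ over $\mathbb F_q$ of degree less than $m$, let $R_h(z,w)=\mathbf 1[w\ne h(z)]$ on $\mathbb F_q^2$. These $q^m$ functions form $\mathcal G$.

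Action $\sigma$ leads to the uniform law on $\mathbb F_q^2$, which is also $\nu$. Action $-\sigma$ leads to the uniform law on the graph of $h$. The two actions have values $1-1/q$ and $0$, so two critics suffice.

Draw $h$ uniformly. Except with probability $n/q$, all labels equal one. Except with probability $m^2/q$, the dynamics next states have distinct first coordinates. Given distinct first coordinates, their second coordinates are i.i.d. uniform, by polynomial interpolation.

For either $\sigma$, the data law is thus within $1/4$ of the law in which all next states are uniform and all labels equal one. The wrong action loses at least $1/2$, so (5) completes the proof. ∎
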